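# Nearly Tight Solver-Call Bounds for ε-Convex Coverage Sets with Four Objectives or Many Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Optimistic linear support* (OLS) solves a multi-objective coordination graph by calling a single-objective solver at corner weights. With $d$ objectives, $K$ payoff vectors can have on the order of $K^m$ corner weights, where $m=\lfloor d/2\rfloor$. We ask how many calls remain necessary when a relative error ε is tolerated. Fix $d$, assume that optimal payoff vectors are nonnegative, let $K$ be the size of the smallest ε-*convex coverage set*, and let $E=\varepsilon^{-(d-1)/2}$. We prove that OLS, with tightened and up-to-date priorities, makes at most $\min\{K^m,K^{1/m}E^{1-1/m}\}$ calls, up to powers of $\log(1/\varepsilon)$. We construct matching lower bounds, for all algorithms that see the payoffs only through the solver, when $K\le\varepsilon^{-1/2}$ or $\varepsilon^{-(d-1-m)/2}\le K\le E$. For four objectives these ranges meet, and the answer is $\tilde\Theta(\min\{K^2,\sqrt K\,\varepsilon^{-3/4}\})$. For five or more, an intermediate range remains open. Our main tool is a version of McMullen's upper bound theorem that takes the tolerance into account.

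**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: multi-agent systems

**General Terms:** Algorithms, Theory

**Keywords:** Multiple objectives, coordination graphs, lower bounds, polytope approximation

## 1. INTRODUCTION

A team of agents with several objectives often has to plan before the weights of those objectives are known. If the objectives are combined linearly, the team needs a *convex coverage set* (CCS), which contains an optimal payoff vector for every weight.

Roijers, Whiteson and Oliehoek [16] compute this set for *multi-objective coordination graphs* (MO-CoGs) with *optimistic linear support* (OLS). OLS repeatedly calls a single-objective solver at the *corner weights* of the vectors found so far. With variable elimination as the solver, the method is called VELS. Stopping early yields an ε-CCS, which loses at most an ε fraction of the payoff at any weight.

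Their runtime guarantee charges one call to each vector and each corner weight of the output. They remark that many corner weights go untested in practice when $\varepsilon>0$, but that this saving is not guaranteed. It could be large, since $K$ vectors can have on the order of $K^m$ corner weights, where $m=\lfloor d/2\rfloor$. Classical approximation theory offers a second benchmark, $E=\varepsilon^{-(d-1)/2}$, which ignores $K$ and is also its largest possible order [6, 10].

In this paper, we show that both benchmarks can be beaten at once, and we construct examples that limit further improvement. For fixed $d$ and nonnegative optimal payoffs, a small variant of OLS makes

$$\tilde O\big(\min\{K^m,\;K^{1/m}E^{1-1/m}\}\big)$$

calls, where $K$ is the size of the *smallest* ε-CCS. We prove that no algorithm using only solver calls does better, up to logarithmic factors, in the following cases (always with $K\le E$).

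| $d$ | Range of $K$ | Worst-case number of calls |
|---|---|---|
| any | $K\le\varepsilon^{-1/2}$ | $\tilde\Theta(K^m)$ |
| any | $K\ge\varepsilon^{-(d-1-m)/2}$ | $\tilde\Theta(K^{1/m}E^{1-1/m})$ |
| 2, 3 | all | $\tilde\Theta(K)$ |
| 4 | all | $\tilde\Theta(\min\{K^2,\sqrt K\,\varepsilon^{-3/4}\})$ |

For example, with four objectives and $K=\varepsilon^{-3/4}$, both benchmarks equal $\varepsilon^{-3/2}$, while the true worst case is $\tilde\Theta(\varepsilon^{-9/8})$. The same trade-off governs the number of facets needed to approximate a polytope with $K$ vertices.

## 2. BACKGROUND

This section fixes the model and reviews the closest earlier results.

### 2.1 MO-CoGs

In a MO-CoG, each joint action of $n$ agents has a payoff vector in $\mathbb R^d$, which is a sum of local payoffs. Let $\Lambda$ be the simplex of weights $w\ge0$ with $\sum_iw_i=1$, and let $e_1,\dots,e_d$ be its extrema. We write $u^*(w)$ for the largest value of $w\cdot u$ over all payoff vectors $u$. The CCS consists of the vectors that attain this maximum for some $w$.

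*Definition 1.* An *ε-CCS* is a subset $S$ of the CCS such that $\max_{u\in S}w\cdot u\ge(1-\varepsilon)u^*(w)$ for all $w\in\Lambda$.

To make relative error meaningful, we assume throughout that all vectors in the CCS are nonnegative and that every $u^*(e_i)$ is positive.

*Definition 2.* An *outer-loop algorithm* learns about the payoffs only by calling `SolveCoG`$(w)$, which returns an optimal joint action for $w$ and its payoff vector. It may be randomized, and must output an ε-CCS with probability at least $2/3$.

We fix $d\ge2$, take $0<\varepsilon\le1/2$, and write

$$D=d-1,\qquad m=\lfloor d/2\rfloor,\qquad E=\varepsilon^{-D/2}.$$

All constants depend only on $d$. A tilde hides powers of $\log(1/\varepsilon)$.

### 2.2 Methods

A set of payoff vectors divides $\Lambda$ into cells on which one vector is best. The vertices of these cells are its *corner weights*. OLS extends Cheng's linear support [7] by ranking corner weights according to the largest improvement consistent with earlier calls. Its analysis [16, Theorems 4–6] counts corner weights with McMullen's upper bound theorem [15]: a polyhedron in $\mathbb R^d$ with $N$ facets has $O(N^m)$ vertices.

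OLS is a *sandwich* method, in that it refines an inner and an outer approximation. Convergence rates of such methods in terms of ε are studied by Rote [17], Kamenev [13], and Lammel and Küfer [14]. Helfrich et al. [12] give a polynomial-time approximation method of this kind for a fixed number of objectives. For two objectives, Daskalakis et al. [8] compare the number of calls with the size of the smallest approximating set.

In geometry, a convex body in the unit ball can be ε-approximated with $O(E)$ facets [10], vertices [6], or faces of all dimensions [3]. There are refinements in terms of surface area [4] and volume [5]. Arya et al. [3] also ask for bounds that depend on combinatorial parameters of an input polytope. Corollary 1 below is a bound of this kind.

## 3. LINEAR SUPPORT WITH REFRESHED PRIORITIES

Let $\mathcal W$ be the set of weights tested so far, and $S$ the set of vectors returned. They give a lower bound, an upper bound and a relative gap:

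$$L(w)=\max_{u\in S}w\cdot u,$$

$$U(w)=\max\{w\cdot v:\ v\ge0,\ \ w'\cdot v\le u^*(w')\text{ for all }w'\in\mathcal W\},$$

$$\Delta(w)=1-L(w)/U(w).$$

**Algorithm 1: Refreshed OLS**

1. Call `SolveCoG` at $e_1,\dots,e_d$.
2. Find a corner weight $w$ of $S$ that maximizes the current $\Delta$.
3. If $\Delta(w)\le\varepsilon$, return $S$.
4. Call `SolveCoG`$(w)$, update $S$ and $\mathcal W$, and go to line 2.

This differs from the algorithm of [16] in two ways. First, the linear program for $U$ includes $v\ge0$. Second, priorities are recomputed after each call, whereas in [16] they are set when a weight enters the queue. Neither change requires solver calls or knowledge of $K$.

## 4. ANALYSIS

After checking correctness, we reduce the number of calls to a covering problem, which we then solve by random perturbation.

### 4.1 Correctness

LEMMA 1. *We have $L\le u^*\le U$, with equality on $\mathcal W$. The weight chosen in line 2 maximizes $\Delta$ over all of $\Lambda$. Hence the returned set is an ε-CCS.*

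PROOF. Every vector of the CCS is feasible in the definition of $U$, so $u^*\le U$. The rest of the first claim is immediate. On a cell where $L$ is linear, each set $\{w:U(w)\le cL(w)\}$ is convex, so $U/L$ is largest at a vertex. On termination, therefore, $L\ge(1-\varepsilon)U\ge(1-\varepsilon)u^*$ everywhere. □

Rescaling the objectives, and changing the weights correspondingly, preserves optimal joint actions and the ratios between $L$, $u^*$ and $U$. We may thus *normalize* so that all $u^*(e_i)=1$. After line 1, the three functions are then maxima of linear functions with coefficients in $[0,1]$. They are convex and 1-Lipschitz in the $\ell_1$ norm, and

$$1/d\le L\le u^*\le U\le1. \tag{1}$$

### 4.2 From Covers to Calls

We first show that few calls fall in a region where $u^*$ is nearly linear. The proof combines two known ideas. Greedy sandwich methods choose well-separated points [13], and separated points in a simplex, in its Hilbert geometry, accumulate only polylogarithmically near the boundary (compare [18, Theorem 17]).

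LEMMA 2. *Suppose that $\Lambda$ is the union of $T$ polytopes with $O(1)$ facets each, and that on each of them some linear function $\ell$ satisfies $|u^*-\ell|\le A\varepsilon u^*$, where $A$ is a constant. Then Algorithm 1 stops after $O(T\log^d(1/\varepsilon))$ calls.*

PROOF. Normalization acts projectively on $\Lambda$ and preserves the hypothesis, so assume (1). After triangulating, we may assume that the polytopes are $D$-simplices.

A call in line 4 belongs to *phase* $\delta\in\{1,\frac12,\frac14,\dots\}$ if its gap lies in $(\delta/2,\delta]$. Only the $O(\log(1/\varepsilon))$ phases with $\delta>\varepsilon$ occur. Fix a phase $\delta$ and a simplex $\tau$, and put $\kappa=1/(16d(A+2))$.

Let $\lambda$ be the barycentric coordinates of a point of $\tau$. Call $\lambda_i$ *small* if $\lambda_i<\kappa\delta/d$. The *type* of the point records which coordinates are small, and which interval $((1-\kappa)^{j+1},(1-\kappa)^j]$ contains each other coordinate. Some coordinate is at least $1/d$, so there are $O(\log^{D}(1/\varepsilon))$ types. It suffices to show that each type receives at most one call in this phase.

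Suppose that $w'$ and later $w$ are two such calls, with coordinates $\lambda'$ and $\lambda$. Take $L$ and $U$ just before the call at $w$, and let $G=U-L$. By Lemma 1 and (1),

$$0\le G\le\delta\text{ on }\Lambda,\qquad G(w')=0,\qquad G(w)>\delta/(2d). \tag{2}$$

Set the small coordinates of $w$ and $w'$ to zero and renormalize, obtaining $\hat w,\hat w'\in\tau$. Each point moves by at most $2\kappa\delta$ in $\ell_1$, which changes $G$ by at most $4\kappa\delta$. For each remaining coordinate,

$$\hat\lambda_i\ge\lambda_i\ge(1-\kappa)\lambda_i'\ge(1-2\kappa)\hat\lambda_i'.$$

Thus $\hat w=(1-2\kappa)\hat w'+2\kappa z$ for some $z\in\tau$, and likewise with the two points exchanged.

Both $L-\ell$ and $U-\ell$ are convex and at most $(A+1)\delta$ in absolute value on $\tau$. Each therefore differs by at most $4\kappa(A+1)\delta$ between $\hat w$ and $\hat w'$. Altogether,

$$|G(w)-G(w')|\le8\kappa(A+2)\delta=\delta/(2d),$$

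contradicting (2). □

### 4.3 An Upper Bound Theorem with Tolerance

To find a small cover, we perturb the payoff vectors and count the corners of the result. Each corner has a simplex of slopes. We bound the number of well-shaped simplices by their solid angles, and show that badly shaped ones are unlikely.

For an affinely independent set of $k+1$ points, let $V(\cdot)$ be $k!$ times the volume of its convex hull, and let $V=0$ for dependent sets. For a $D$-simplex, let $V_k$ be the largest value of $V$ over its $k$-faces. We measure solid angles as fractions of the full sphere.

LEMMA 3. *Let $d\ge4$, and put $j=1$ for even $d$ and $j=2$ for odd $d$. Every $D$-simplex in $\mathbb R^D$ has a vertex with solid angle*

$$\Omega\!\left(\frac{V_D}{V_2^{\,m-1}V_j}\right).$$

PROOF. Put $l=V_1$ and $r=V_2/V_1\le l$. Every vertex lies within distance $r$ of the line through a longest edge. Order the vertices along this line and choose a median vertex. Let $g_1,\dots,g_D$ be the edge vectors leaving it. Their components $t_i$ along the line satisfy $|t_i|\le l$, and their orthogonal components have length at most $2r$.

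Because the vertex is a median, its edges can be grouped into pairs with $t_it_{i'}\le0$, leaving one single edge if $D$ is odd. This gives $\lceil D/2\rceil=m$ groups. We choose coefficients $\mu_i$ as follows.

- For a pair with $|t_i|\ge|t_{i'}|$, take $\mu_{i'}\in[0,1]$ and $\mu_i\in\mu_{i'}|t_{i'}/t_i|+[0,r/l]$, reading $0/0$ as $0$.
- For a single edge, take $\mu_i\in[0,r/l]$.

These choices form a subset of $[0,2]^D$ of measure $(r/l)^m$. Each group contributes at most $r$ along the line, so $\|\sum_i\mu_ig_i\|\le5Dr$. The cone at the vertex thus has volume at least $V_D(r/l)^m$ inside a ball of radius $5Dr$. Its solid angle is $\Omega(V_D/(l^mr^{D-m}))$, and $l^mr^{D-m}=V_2^{m-1}V_j$. □

Now consider $N$ affine functions $\ell_i(x)=a_i\cdot x+b_i$ on $\mathbb R^D$ with $\|a_i\|_\infty\le6d$. For $\delta>0$, put

$$g(x)=\max_i\,(\ell_i(x)+\delta\gamma_i),$$

where the $\gamma_i$ are independent Gumbel variables, i.e., $\Pr(\gamma_i\le t)=\exp(-e^{-t})$. Unlike in the smoothed analysis of convex hulls [9], only the constant terms are perturbed.

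Functions with affinely dependent slopes can all tie at a point only if their $\gamma_i$ satisfy a nontrivial linear equation. Almost surely, then, the functions that attain $g$ at any point have affinely independent slopes. A *corner* is a point where $d$ functions attain $g$, and its *simplex* is the convex hull of their slopes. Let $\mathcal C$ be the set of simplices of the corners in $X=[-2,2]^D$.

LEMMA 4. *For $1\le k\le D$,*

$$\mathbb E\sum_{\sigma\in\mathcal C}\frac{V_k(\sigma)^2}{V_D(\sigma)}=O(\delta^{k-D}).$$

PROOF. Define the following functions of $x$:

$$\theta_i=\ell_i/\delta,\qquad Y=\sum_ie^{\theta_i},\qquad p_i=e^{\theta_i}/Y.$$

For an index set $I$, write $p_I=\prod_{i\in I}p_i$, and write $V(I)$ for the value of $V$ on its slopes.

Fix $I$ with $|I|=d$ and $V(I)>0$. The equations $\gamma_i=z-\theta_i(x)$, $i\in I$, define an affine bijection from $(x,z)$ to $(\gamma_i)_{i\in I}$ with Jacobian $V(I)\delta^{-D}$. The set $I$ forms a corner at $x$ exactly when $\gamma_i\le z-\theta_i(x)$ for all $i\notin I$. So it forms a corner in $X$ with probability

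$$\frac{V(I)}{\delta^D}\int_X\!\int_{\mathbb R}e^{-dz+\sum_{i\in I}\theta_i}\exp(-Ye^{-z})\,dz\,dx=\frac{D!\,V(I)}{\delta^D}\int_Xp_I\,dx.$$

Bound $V_k^2$ by the sum of $V(J)^2$ over the $(k+1)$-subsets $J\subseteq I$. Since $\sum_{I\supseteq J}p_I\le p_J$, the expectation in the lemma is at most

$$\frac{D!}{\delta^D}\int_X\sum_{|J|=k+1}p_JV(J)^2\,dx. \tag{3}$$

Let $\Phi=\delta\ln Y$. Its gradient is $\sum_ip_ia_i$, and $\delta\nabla^2\Phi$ is the covariance matrix of the slopes under $p$. Let $H$ range over the $k$-subsets of the coordinates, and let $a_{i,H}$ be the restriction of $a_i$ to $H$. Two applications of the Cauchy–Binet formula give

$$\sum_Jp_JV(J)^2=\sum_H\det\Big(\sum_ip_i\,(1,a_{i,H})(1,a_{i,H})^{\top}\Big)=\delta^k\sum_H\det\nabla^2_{HH}\Phi.$$

Fix $H$ and the coordinates outside it. As all $p_i$ are positive, $\nabla^2_{HH}\Phi$ is either singular everywhere or positive definite everywhere. In the second case, $x_H\mapsto\nabla_H\Phi$ is injective with values in $[-6d,6d]^k$, so its Jacobian integrates to $O(1)$. Integrating over the other coordinates of $X$ shows that the integral in (3) is $O(\delta^k)$. □

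We combine the two lemmas by Hölder's inequality, in the spirit of Andrews' bound for lattice polytopes [2].

THEOREM 1. *For $d\ge4$, the expected number of corners of $g$ in $X$ is*

$$O\big(N^{1/m}\,\delta^{-(D/2)(1-1/m)}\big).$$

PROOF. The simplex of a corner $x$ consists of subgradients of $g$ at $x$. Points $a,a'$ in the simplices of distinct corners $x,x'$ therefore satisfy $(a-a')\cdot(x-x')\ge0$. Hence the simplices have disjoint interiors, and their solid angles at each slope sum to at most 1. If $\alpha(\sigma)$ is the largest solid angle at a vertex of $\sigma$, then

$$\sum_{\sigma\in\mathcal C}\alpha(\sigma)\le N. \tag{4}$$

For each simplex, put $\nu_k=V_k/\delta^{k/2}$ and $\rho=\max_{1\le k\le D}\nu_k^2/\nu_D$. By Lemma 4,

$$\mathbb E\sum_{\sigma\in\mathcal C}\rho(\sigma)=O(\delta^{-D/2}). \tag{5}$$

By definition, $\nu_k\le(\rho\nu_D)^{1/2}$ for every $k$, and $\nu_D\le\rho$. Since $2(m-1)+j=D$ and $m\ge2$, Lemma 3 gives

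$$\frac1\alpha=O\!\left(\frac{\nu_2^{m-1}\nu_j}{\nu_D}\right)=O\big(\rho^{m/2}\nu_D^{m/2-1}\big)=O(\rho^{m-1}).$$

Thus $\alpha^{1/m}\rho^{1-1/m}=\Omega(1)$ for every simplex. Sum over $\mathcal C$, take expectations, and apply Hölder's inequality with (4) and (5). □

THEOREM 2. *Let $d\ge2$, and let $f$ be the maximum of $N$ affine functions with slopes in $[-1,1]^D$. Then $[-1,1]^D$ can be covered by*

$$O\Big(\min\Big\{N^m,\ N^{1/m}\big(\varepsilon^{-1}\log 2N\big)^{(D/2)(1-1/m)}\Big\}\Big) \tag{6}$$

*simplices, on each of which $f$ is within ε of an affine function.*

PROOF. Assume $f(0)=0$, so that $|f(x)|\le D\|x\|_\infty$. Add the $2D$ functions $\pm6d\,x_i-7d$. Their maximum is at most $f-1$ on $[-1,1]^D$, and exceeds $f+1$ when $\|x\|_\infty\ge2$.

Perturb all $N'=N+2D$ functions with $\delta=\varepsilon/\ln(8N')$. Since $\Pr(|\gamma_i|\ge t)\le2e^{-t}$, all perturbations are smaller than ε in absolute value with probability at least $3/4$. With probability at least $1/2$, the number of corners in $X$ is at most twice its mean. Fix an outcome in which both events and the affine independence above hold.

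The number of corners in $X$ is then bounded by (6). The first term follows from McMullen's theorem and the second from Theorem 1. For $d\le3$ the two terms coincide.

The *cell* of a function is the set where its perturbed version attains $g$. The cells of the original functions cover $[-1,1]^D$ and lie inside $X$. On each such cell, $f$ is within ε of the corresponding perturbed function. By affine independence, the nonempty cells are simple polytopes whose vertices are corners, and each corner lies in $d$ cells. Barycentric subdivision yields at most $d!$ simplices per corner. □

### 4.4 Complexity

THEOREM 3. *If a MO-CoG satisfying the assumptions of Section 2.1 has an ε-CCS with at most $K$ vectors, then the number of calls made by Algorithm 1 is*

$$O\big(\min\{K^m,\ K^{1/m}E^{1-1/m}\}\,\log^{3d/2}(1/\varepsilon)\big).$$

PROOF. Normalize, and let $S^*$ be a smallest ε-CCS. Optimal vectors for the points of an $\ell_1$-net of radius $\varepsilon/(2d)$ form an ε-CCS, so $\log(2|S^*|)=O(\log(1/\varepsilon))$.

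In the coordinates $w_1,\dots,w_D$, the function $\max_{u\in S^*}w\cdot u$ has slopes in $[-1,1]^D$. Apply Theorem 2 to it and intersect the simplices with $\Lambda$. On each resulting polytope, $u^*$ is within $2\varepsilon\le2d\varepsilon u^*$ of an affine function, which on $\Lambda$ is linear. Lemma 2 completes the proof. □

With variable elimination as the solver, the runtime is this number of eliminations, plus a number of arithmetic operations that is polynomial in $1/\varepsilon$ and independent of $n$.

## 5. LOWER BOUNDS AND EXAMPLES

We now construct MO-CoGs on which Theorem 3 cannot be improved. We then compare it with the guarantee obtained by counting corner weights.

### 5.1 Hidden Vectors

We describe instances by affine functions of $x\in\mathbb R^D$ with coefficients in $[-3d,3d]$. Substitute $x_i=d^2(w_i-1/d)$, so that every $x\in[-1,1]^D$ corresponds to a weight in $\Lambda$. After adding a common constant, each function equals $w\cdot u$ on $\Lambda$ for some $u\in[1,C]^d$, where $C$ is a constant.

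Any such list $u_1,\dots,u_N$ is realized by a chain of agents $0,\dots,N$ with two actions each. The local payoff of agents $i-1$ and $i$ is $u_i$ for the actions $(1,0)$, is $-2NC$ in every objective for $(0,1)$, and is zero otherwise. A joint action containing $(0,1)$ has negative payoffs. The others have payoff $0$ or $u_i$, so only the $u_i$ can be optimal.

*Definition 3.* Let $0<h\le1$. An *$(h,F)$-family* is a finite set $\mathcal L$ of affine functions with coefficients in $[-2d,2d]$, together with $F$ distinct nonempty subsets of size at most $d$, called *ties*. Writing $f=\max\mathcal L$, we require that:

1. for each tie, there is an $x\in[-1,1]^D$ at which all its members attain $f$;
2. at each $x\in\mathbb R^D$, at most $d2^D$ functions exceed $f(x)-h^2$.

LEMMA 5. *Given an $(h,F)$-family and $\varepsilon\le h^2/(4dC)$, every outer-loop algorithm needs $\Omega(F)$ calls in the worst case on chains whose CCS has at most $|\mathcal L|+1$ vectors.*

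PROOF. Put $\eta=h^2/(2d)$. For a tie $B$, let $z_B$ be the average of its members plus $\eta$. Choose $B$ uniformly at random, and use the instance $\mathcal L\cup\{z_B\}$, with $z_B$ listed last. The solver returns the first optimal vector in the list.

By condition 1, $z_B$ exceeds $f$ by $\eta$ at some weight. Since $\eta/C>\varepsilon$, every ε-CCS contains $z_B$.

If $z_B(x)\ge f(x)$, every member of $B$ is within $d\eta<h^2$ of $f(x)$. By condition 2, this holds at a given $x$ for at most $C_0=2^{d2^D}$ ties. In particular, at most $C_0$ ties have the same $z_B$.

Fix the random bits of an algorithm that makes at most $q$ calls, and run it with answers from $\mathcal L$ alone. For all but $qC_0$ ties, its true run is identical. A correct output determines $z_B$ as its only vector outside $\mathcal L$, so the output of this run is correct for at most $C_0$ ties. The success probability is thus at most $(q+1)C_0/F$. This gives $q=\Omega(F)$ for large $F$. For bounded $F$, at least one call is needed in any case. □

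Both constructions use the functions

$$\varphi_c(y)=2c\cdot y-\|c\|^2=\|y\|^2-\|y-c\|^2,$$

where $c$ ranges over a *grid*, i.e., a product of $k$ finite arithmetic progressions with steps at least $h$.

At any $y$, at most $2^k$ of these functions come within less than $h^2$ of their maximum. Otherwise, two such grid points $c,c'$ have indices of the same parities. Their midpoint is then in the grid, and its function exceeds their average by $\|c-c'\|^2/4\ge h^2$, which is impossible. Applying this to each grid separately verifies condition 2 in both cases.

### 5.2 Small Coverage Sets

Our first example is the classical free sum of polygons.

THEOREM 4. *For $1\le K\le\varepsilon^{-1/2}$, every outer-loop algorithm needs $\Omega(K^m)$ calls in the worst case on chains whose CCS has at most $K$ vectors.*

PROOF. Name $2m-1\le D$ of the coordinates $y_1,\dots,y_m,s_1,\dots,s_{m-1}$, and put $s_m=0$. For an integer $M$ and $h=1/M$, take the functions

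$$s_i+\varphi_c(y_i),\qquad 1\le i\le m,\quad c\in\{h,2h,\dots,1\}.$$

Each choice $(c_1,\dots,c_m)$ gives a tie, at $y_i=c_i$ and $s_i=c_m^2-c_i^2$. This is an $(h,M^m)$-family with $mM$ functions. Apply Lemma 5 with $M=\lfloor\beta K\rfloor$ for a small constant $\beta>0$. If $M=0$, then $K$ is bounded and the claim is trivial. □

### 5.3 Large Coverage Sets

Our second example stacks layers that are finely sampled in complementary sets of coordinates. Each function then meets many functions in the next layer. Related point sets, sampled along curves or skew flats, are known to have large Delaunay triangulations [1, 11].

THEOREM 5. *For $\varepsilon^{-(D-m)/2}\le K\le E$, every outer-loop algorithm needs $\Omega(K^{1/m}E^{1-1/m})$ calls in the worst case on chains whose CCS has at most $K$ vectors.*

PROOF. Theorem 4 covers $d=2$, so let $d\ge3$. Put $p=D-m$ and $q=m-1$. Then $p+q+1=D$ and $p\ge\max\{q,1\}$. For positive integers $t$ and $R$, let $h=1/(2dtR)$ and $r=th$. Define a fine and a coarse progression,

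$$P_h=\{0,h,\dots,tRh\},\qquad P_r=\{0,r,\dots,Rr\},$$

and two grids in $[0,1]^D$,

$$\Gamma_0=P_h^{\,p}\times P_r^{\,q}\times\{2k\,dr:0\le k<R\},$$

$$\Gamma_1=P_r^{\,p}\times P_h^{\,q}\times\{(2k+1)\,dr:0\le k<R\}.$$

Let $\mathcal L=\{\varphi_c:c\in\Gamma_0\cup\Gamma_1\}$, so that $|\mathcal L|\le2^Dt^pR^D$. The functions that attain the maximum at $x$ are those of the grid points nearest to $x$.

Take $y\in P_h^{\,p}$, $y'\in P_h^{\,q}$ and $0\le k<R$. Let $\bar y$ and $\bar y'$ be nearest coarse points. Along the segment $(y,y',s)$ with $2k\,dr\le s\le(2k+1)\,dr$, the points

$$c_0=(y,\bar y',2k\,dr),\qquad c_1=(\bar y,y',(2k+1)\,dr)$$

are nearest in $\Gamma_0$ and $\Gamma_1$, respectively. At the start of the segment, $c_0$ is within $\sqrt D\,r/2$ and $c_1$ is at least $dr$ away. At the end, the reverse holds. So somewhere in between, both attain the maximum.

The pair $\{c_0,c_1\}$ determines $(y,y',k)$. We thus have an $(h,F)$-family with $F\ge t^{D-1}R^D$.

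It remains to choose $t$ and $R$. Put $t_0=(E/K)^{1/m}$ and $R_0=\varepsilon^{-1/2}/t_0$. Both are at least 1 in the stated range, and

$$t_0R_0=\varepsilon^{-1/2},\qquad t_0^pR_0^D=K,\qquad t_0^{D-1}R_0^D=K^{1/m}E^{1-1/m}.$$

Take $t=\lceil\beta t_0\rceil\le t_0$ and $R=\lceil\beta R_0\rceil\le R_0$ for a small constant $\beta\le1/2$. We may assume $\varepsilon\le\beta^4$, since the claimed bound is otherwise constant. One of $t_0,R_0$ is then at least $1/\beta$, so

$$tR\le2\beta\varepsilon^{-1/2},\qquad t^pR^D\le2\beta K.$$

For small enough $\beta$, this gives $\varepsilon\le h^2/(4dC)$ and $|\mathcal L|+1\le K$. Finally, $F\ge\beta^{2D}K^{1/m}E^{1-1/m}$, and Lemma 5 applies. □

For $d\le4$ we have $D-m\le1$, so Theorems 4 and 5 together match Theorem 3 for all $1\le K\le E$. The results also have a purely geometric form.

COROLLARY 1. *Every polytope with at most $N$ vertices in the unit ball of $\mathbb R^d$ is contained in a polytope, at Hausdorff distance at most ε, whose number of facets is bounded by (6). This is optimal up to logarithmic factors when $N$ lies in the range of Theorem 4 or Theorem 5.*

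PROOF. Apply Theorem 2, with tolerance $\varepsilon/2$, to the support function on each facet of $[-1,1]^d$. Intersect the supporting halfspaces whose normals are vertices of the covering simplices. By convexity, the support function grows by at most ε on the boundary of the cube, and hence on the unit sphere.

For optimality, let $P$ be the convex hull of the coefficient vectors of an $(h,F)$-family. Each $z_B$ is at distance at least $\eta/\sqrt d$ from $P$, so any closer approximation must exclude it. It lies directly above a point of $P$ in the coordinate of the constant term. A halfspace that contains $P$ but not $z_B$ therefore has outer normal $(x,1)$, up to scaling, with $z_B(x)>f(x)$. Each halfspace thus excludes $z_B$ for at most $C_0$ ties. Scale $P$ into the unit ball by a constant factor, and choose parameters as in Theorems 4 and 5. □

### 5.4 Comparison to Counting Corner Weights

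The guarantee of [16, Theorem 6] counts all corner weights of the output. The next example shows that this count can exceed the necessary number of calls by a polynomial factor, whichever ε-CCS is returned.

THEOREM 6. *For $d=4$ and arbitrarily small ε, there is a chain whose only ε-CCS has $\Theta(\varepsilon^{-1})$ vectors and $\Omega(\varepsilon^{-3/2})$ corner weights, and on which Algorithm 1 makes $\tilde O(\varepsilon^{-1})$ calls.*

PROOF. Let $h=1/M$ and $\varepsilon=h^2/(4C)$. For $s,t\in\{0,h,\dots,1-h\}$, define

$$\ell_{s,t}(x)=\varphi_s(x_3)+2tx_1-t^2x_2+\zeta\big(16M(x_3-s)t^3-t^4\big),$$

where $\zeta>0$ is sufficiently small in terms of $M$. At $x=(t,1,s)$, this function exceeds all others by at least $h^2/2$. Every ε-CCS therefore contains all $M^2$ vectors.

Fix $s$ and two disjoint pairs of consecutive values of $t$. Let $\pi(t)=t^4-c_1t^3+c_2t^2-c_3t+c_4$ have these four roots. It is positive at all other allowed values of $t$. At the point

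$$x=\big(\zeta c_3/2,\ \zeta c_2,\ s+c_1/(16M)\big)$$

we have $\ell_{s,t}(x)=\varphi_s(x_3)+\zeta(c_4-\pi(t))$. Since $|x_3-s|\le h/4$, every other $s'$ loses at least $h^2/2-O(\zeta M)>0$. So exactly four functions attain the maximum. Their slopes are affinely independent by the Vandermonde determinant, which makes $x$ a corner weight. This gives $M\binom{M-2}2=\Omega(\varepsilon^{-3/2})$ corner weights.

For $\zeta=0$, each of the $M^2$ cells is the product of an interval and a planar cone, and is defined by at most four inequalities. For small $\zeta$, the function $u^*$ is within $\varepsilon\le\varepsilon u^*$ of a linear function on the part of each such cell in $\Lambda$. Lemma 2 applies with $T=M^2$. □

## 6. DISCUSSION & CONCLUSIONS

We bounded the number of solver calls needed for an ε-CCS jointly in the tolerance and the size of the smallest such set. For at most four objectives, the bound is optimal up to logarithmic factors for all $K\le E$. For every fixed number of objectives, it is optimal in the same sense for small and for large coverage sets. In these cases, no rule for choosing weights improves polynomially on the worst case of OLS with refreshed priorities.

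Our results have three limits. First, the upper bound concerns Algorithm 1, and we do not claim it for priorities that are computed only once. Second, the lower bounds concern outer-loop algorithms, so they do not constrain methods that read the local payoff functions. Third, for $d\ge5$ we have not determined the complexity when $\varepsilon^{-1/2}<K<\varepsilon^{-(d-1-m)/2}$. The first open case is $d=5$ with $K$ between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, where we conjecture that the answer is $\tilde\Theta(K\varepsilon^{-1/2})$.
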